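# Distribution-free uncertainty quantification for principal component regression by the jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal component regression cuts the sample spectrum at a point, so deleting one observation can change the fit completely. This has made leave-one-out cross-validation, or the jackknife, hard to justify for it. This paper gives finite-sample guarantees for i.i.d. data with a square-integrable response and a bounded Lipschitz loss. No model is imposed on the predictors, their dimension or their population eigenvalues. The bounds hold up to one observable term, the fraction of high-leverage observations, and this term cannot be dropped. Beyond it, the expected squared error of the jackknife, integrated on the logarithmic scale over any doubling of the eigenvalue cutoff, is of order $1/n$ up to logarithmic factors. This order is optimal. Two consequences hold on any fixed, polynomially wide range of cutoffs where the leverage term is small. First, the ordinary jackknife is accurate at all but polylogarithmically many of the ranks whose relative sample eigengap is at least $1/n$. Second, any data-dependent distribution on the number of components, including a fiducial one, gives slightly widened prediction intervals that attain their nominal coverage asymptotically, conditionally on the training data. For this the intervals must have bounded length and the cutoff must be randomized over a relative width of $\mathrm{polylog}(n)/n$. A width of $1/n$ is not enough.

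**Keywords and phrases:** Algorithmic stability, cross-validation, fiducial inference, high-dimensional data, prediction intervals.

## 1. Introduction

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=0,1,\dots,n$, be independent and identically distributed. The pairs with $i\ge1$ are the training data $\mathcal D$, with design matrix $X$ and response vector $y$. The pair $(x_0,y_0)$ is a future observation. The only moment assumption is $m_2=Ey_0^2<\infty$, and $p$ is arbitrary.

Write $X=\sum_a\sqrt{\lambda_a}\,u_av_a^T$ with $\lambda_1\ge\lambda_2\ge\cdots$, and put $\lambda_a=0$ beyond the rank of $X$. Principal component (PC) regression of rank $k$ is the estimator

$$\beta_k=\sum_{a\le k,\ \lambda_a>0}\lambda_a^{-1/2}(u_a^Ty)\,v_a .$$

Wu, Hannig and Lee (2021) argued that relying on one value of $k$ is risky. They derived a generalized fiducial distribution $r(k)$ and built prediction intervals from it. Their theory assumes that $y$ is a combination of the first $k_0$ *sample* PCs plus Gaussian noise, and their simulated test designs are given the same right singular vectors as the training design. On real data their 95% intervals covered 90% of the responses. This leaves a basic question open: how can the uncertainty of a PC regression be quantified for a new observation, when $k$ depends on the data and no model is trusted?

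The risk of PC regression is well studied under distributional assumptions. Hucker and Wahl (2023) and Kim *et al.* (2026) give non-asymptotic bounds. Green and Romanov (2025) give exact limits for linearly transformed independent coordinates. These results do not estimate the error from the data at hand.

Practitioners use the jackknife for that purpose (Mertens *et al.*, 1995). Its consistency in high dimensions has been proved for smooth spectral methods under conditions on the design. These include ridge regression (Patil *et al.*, 2021), gradient descent (Patil *et al.*, 2024) and polynomial filters (Lu *et al.*, 2026). For PC regression, Foster *et al.* (2019) obtain generalization bounds from stability by assuming a population eigengap. We know of no published guarantee for the jackknife in PC regression with an arbitrary predictor distribution.

This paper supplies one. It allows $k$ to be proportional to $n$, and it identifies the scale at which the jackknife breaks down. Unless many observations have leverage near one, the cutoffs at which it fails occupy a logarithmic length of about $1/n$ in each doubling. This gives a precise sense in which a single $k$ is risky and a slightly diffuse choice of $k$ is safe.

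## 2. An introduction to the jackknife and stability

Training residuals cannot calibrate predictions, even if the model of Wu *et al.* (2021) holds. To see this, let

$$x_i=(f_i,\sqrt n\,e_{I_i}),\qquad y_i=f_i+\epsilon_i .$$

Here $f_i$ is a random sign, $e_1,e_2,\dots$ are coordinate vectors, $I_i$ is uniform on $\{1,\dots,n^3\}$, and $\epsilon_i$ is Gaussian noise. With probability tending to one the $I_i$ are distinct. Then $XX^T=ff^T+nI$, and the model holds exactly with $k_0=1$. Yet for every $k\ge1$ the prediction at a new point is $f_0f^Ty/(2n)\approx f_0/2$, whereas the true mean is $f_0$. This attenuation is familiar from Lee *et al.* (2010), Abrahamsen and Hansen (2011) and Zhao (2026).

The jackknife avoids the problem by predicting each $y_i$ from the other observations. It estimates the risk well if deleting one observation barely changes a typical prediction (Rogers and Wagner, 1978; Devroye and Wagner, 1979). Similar stability conditions give prediction intervals that are valid conditionally on the training data (Steinberger and Leeb, 2023).

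Without stability, the jackknife+ has a marginal guarantee (Barber *et al.*, 2021) but no conditional one (Bian and Barber, 2023). Stability can be enforced by ensembling (Soloff *et al.*, 2024; Barber and Samworth, 2026), but that changes the estimator.

PC regression itself is not stable at every cutoff, as Section 5 shows. We prove that it is stable on average over the cutoff. The proof writes the estimator as an average of ridge estimators with complex penalties. It then controls the effect of one observation through the product of its in-sample and out-of-sample residuals.

## 3. The jackknife for principal component regression

For $B\subset\{1,\dots,n\}$ let $S_B=\sum_{i\in B}x_ix_i^T$. PC regression on $B$ with *cutoff* $\tau>0$ is

$$\beta_B(\tau)=S_B^{-1}\,\mathbb 1(S_B>\tau)\sum_{i\in B}x_iy_i ,$$

where $\mathbb 1(S_B>\tau)$ is the spectral projection and the inverse is taken on its range. We omit $B$ for the full sample, and write $-i$ when observation $i$ is left out. Thus $\beta(\tau)=\beta_k$ for $\lambda_{k+1}\le\tau<\lambda_k$. The *relative gap* at rank $k$ is

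$$g_k=\log(\lambda_k/\lambda_{k+1}).$$

Fix a loss $\psi:\mathbb R^2\to[0,1]$ with $|\psi(y,f)-\psi(y,f')|\le|f-f'|/\vartheta$. The risk and its jackknife estimate are

$$R(\tau)=E\{\psi(y_0,x_0^T\beta(\tau))\mid\mathcal D\},\qquad \mathrm{CV}(\tau)=\frac1n\sum_{i=1}^n\psi(y_i,x_i^T\beta_{-i}(\tau)).$$

Let $R_k$ be the risk of $\beta_k$. Let $\mathrm{CV}_k$ be the *ordinary* jackknife, in which every refit $\beta_{-i,k}$ keeps $k$ components. Ties are broken by any measurable rule that uses only the sample being fitted.

Next we define the leverage term. Fix $Q\ge1$ and an integer $J$ with $2\le J\le n/6$. Split the indices into $J$ fixed folds whose sizes differ by at most one, and let $A(i)$ be the fold containing $i$. Put

$$b(\tau)=\frac1n\,\#\Big\{i:\ x_i^T\big(S_{A(i)^c}+\tfrac\tau2I\big)^{-1}x_i>Q\Big\}. \tag{1}$$

This quantity is observable and nonincreasing in $\tau$. The folds enter only through (1); no data are withheld from the fit.

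### 3.1. Practical generation of prediction intervals

Let $r$ be any distribution on $\{1,\dots,\operatorname{rank}X\}$. It may depend on the data in any way. Examples are the fiducial distribution of Wu *et al.* (2021) restricted to this set, and a point mass at a selected rank. Given a level $\alpha\in(0,1)$ and a fixed width $h>0$:

1. Draw $\tilde k$ from $r$.
2. Draw $\log\tilde\tau$ uniformly from $[\log\lambda_{\tilde k}-h,\ \log\lambda_{\tilde k})$.
3. Let $\tilde\rho$ be the $\lceil(1-\alpha)n\rceil$-th smallest of the residuals $|y_i-x_i^T\beta_{-i}(\tilde\tau)|$.
4. Report the interval $x_0^T\beta(\tilde\tau)\pm\tilde\rho$.

If $g_{\tilde k}\ge h$, the center of the interval is exactly the rank-$\tilde k$ prediction. Otherwise the fit may also include components whose eigenvalues lie within a factor $e^h$ of $\lambda_{\tilde k}$.

## 4. Theoretical properties

Fix a deterministic range of cutoffs $[t_0,t_1]$, where $t_0>0$ and $t_1=2^Lt_0$ for an integer $L\ge1$. Put

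$$\Delta=C\,L\,J^2Q^2\Big(1+\frac{m_2}{\vartheta^2}\Big)\frac{\log^4n}{n},\qquad \Lambda=200\,JQ\log n,$$

where $C$ is a sufficiently large absolute constant. A range of polynomial width has $L=O(\log n)$. All results hold for every $p$ and every distribution with $m_2<\infty$. Proofs are in the appendices.

**Theorem 4.1.** *We have*

$$E\int_{t_0}^{t_1}\Big(|\mathrm{CV}(\tau)-R(\tau)|-b(\tau)\Big)_+^2\,\frac{d\tau}{\tau}\le\Delta .$$

The theorem has two readings. At a typical cutoff, the error in excess of $b(\tau)$ is $n^{-1/2}$ up to logarithms, which is the accuracy of a sample mean. Also, the set of cutoffs where this excess is larger than $\varepsilon$ has expected logarithmic length at most $\Delta/\varepsilon^2$. The integral is inside the expectation, so the bound applies to cutoffs chosen after seeing the data.

We now turn to ranks. Say that $k\ge1$ is *in range* if $t_0\le\lambda_{k+1}\le t_1/2$. For $0<h\le1/2$ define

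$$\overline{\mathrm{CV}}_k(h)=\frac1h\int_{\lambda_{k+1}}^{e^h\lambda_{k+1}}\mathrm{CV}(\tau)\frac{d\tau}\tau,\qquad \nu_k(h)=\frac1n\sum_{a\le k,\ \lambda_a<e^h\lambda_{k+1}}(u_a^Ty)^2 .$$

Thus $n\nu_k(h)$ is the sum of squares explained by the retained components that lie closest to the cut. It is zero when $g_k\ge h$.

**Theorem 4.2.** *(a) The ordinary jackknife satisfies*

$$E\sum_{k\text{ in range}}\min(1,ng_k)\Big(|\mathrm{CV}_k-R_k|-2b(\lambda_{k+1})\Big)_+^2\le n\Delta .$$

*(b) There is a random variable $Z$ with $EZ^2\le\Delta$ such that, simultaneously for all $k$ in range and all $0<h\le1/2$,*

$$|\overline{\mathrm{CV}}_k(h)-R_k|\le 2b(\lambda_{k+1})+\frac{\sqrt{3\Lambda\nu_k(h)}}{\vartheta}+\frac Z{\sqrt h}.$$

For fixed $J$, $Q$ and $m_2/\vartheta^2$, the right side in (a) is $O(L\log^4n)$, although the sum may have order $n$ terms. So among the ranks in range with $g_k\ge1/n$, only polylogarithmically many, in expectation, have an error exceeding the leverage term by a fixed amount.

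Part (b) has no gap condition and holds after any selection of $k$. Write $\mathrm{pen}_k$ for its first two terms, which are observable. For a fixed $h$, the minimizer $\hat k$ of $\overline{\mathrm{CV}}_k(h)+\mathrm{pen}_k$ over ranks in range satisfies

$$R_{\hat k}\le\min_{k\text{ in range}}(R_k+2\,\mathrm{pen}_k)+2Z/\sqrt h .$$

**Corollary 4.3.** *Apply the procedure of Section 3.1 with any $r$, and fix $\vartheta,U>0$. There is a random variable $W\ge0$ with $EW^2\le(U/\vartheta+2)\Delta/h$ such that, whenever $\tilde\tau\in[t_0,t_1]$ and $\tilde\rho\le U$,*

$$P\{|y_0-x_0^T\beta(\tilde\tau)|\le\tilde\rho+2\vartheta\mid\mathcal D,\tilde\tau\}\ge1-\alpha-b(\tilde\tau)-W,$$

$$P\{|y_0-x_0^T\beta(\tilde\tau)|\le\tilde\rho-2\vartheta\mid\mathcal D,\tilde\tau\}\le1-\alpha+b(\tilde\tau)+W .$$

*If $y_0$ given $x_0$ has a density bounded by $D$, then on the same event the conditional coverage of the unwidened interval is within $b(\tilde\tau)+W+4D\vartheta$ of $1-\alpha$.*

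Suppose $m_2$ is bounded and $L,J,Q,U,1/\vartheta$ are at most polylogarithmic in $n$. Then $W\to0$ in probability as soon as $nh$ exceeds a suitable power of $\log n$.

It remains to say when $b$ is small. Let $N(\tau)=\#\{a:\lambda_a>\tau\}$, and let $H_i(\tau)=\sum_{\lambda_a>\tau}u_{ai}^2$ be the $i$-th diagonal entry of the hat matrix.

**Proposition 4.4.** *For every fixed $\tau>0$:*

*(a) If $Q\ge5$, then $Eb(\tau)\le4EN(\tau)/n$.*

*(b) In general, $Eb(\tau)\le P\{H_1(\tau)>1-6/(Q+1)\}+(Q+1)/J$.*

By monotonicity, these bounds also control $b$ at all larger cutoffs simultaneously.

Part (a) shows that no condition on the predictors is needed when $o(n)$ components are kept on average. Part (b), with $Q$ and $J/Q$ growing slowly, covers a number of components proportional to $n$, provided a typical hat value stays away from one. For example, centered Gaussian predictors with any covariance have a uniformly distributed hat projection given its rank. For them it suffices that $N(\tau)\le(1-c)n$ with probability tending to one, for some $c>0$.

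## 5. Examples showing that the results are sharp

Throughout this section $\psi(y,f)=\min(1,|y-f|)$.

**Example 1 (the order $1/n$).** Let $p=1$ and $x_i=1$. Fix $\alpha\le1/2$, and let $y_i$ equal $2/\alpha$ with probability $\alpha/2$ and $0$ otherwise. For $\tau\in[n-1,n)$ the full fit predicts $\bar y\to1$, while every refit predicts $0$. Hence $R(\tau)\to1$ and $\mathrm{CV}(\tau)\to\alpha/2$ in probability, and $b(\tau)=0$. The left side in Theorem 4.1 is therefore at least of order $1/n$.

With $h=1/n$, the procedure of Section 3.1 always draws $\tilde\tau$ from this interval. With probability tending to one, $\tilde\rho=0$ and the widened prediction interval has coverage zero, for any fixed $\vartheta<1/2$.

**Example 2 (a single rank can fail).** Let $p=2$ and let $y_i$ be the first coordinate of $x_i$. Take $x_i=\sqrt{n-3/2}\,e_2$ with probability $1/n$, and $x_i=e_1$ otherwise.

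With probability at least $1/e$, exactly one observation is of the rare kind. Then $\beta_1=e_1$ and $R_1=0$. Deleting any common observation reverses the order of the two eigenvalues, so $\mathrm{CV}_1=1-1/n$. Here $ng_1\ge1/2$, and $b(\lambda_2)=0$ for $Q=5$. Thus the right side of Theorem 4.2(a) cannot be replaced by $o(1)$.

**Example 3 (a large gap does not protect the ordinary jackknife).** Let $y_i=1$ and $x_i=(1,2\sqrt n\,\xi_ie_{I_i})$, where $\xi_i$ is Bernoulli$(1/2)$ and $I_i$ is as in Section 2. Take $k=\sum_{i=1}^n\xi_i$.

When the $I_i$ are distinct, $XX^T=\mathbf 1\mathbf 1^T+4n\operatorname{diag}(\xi)$. So with probability tending to one $\lambda_k=4n$, and $\lambda_{k+1}/n\to(5-\sqrt{17})/2$. The gap $g_k$ is bounded away from zero, and $b(\lambda_{k+1})=0$ for $Q=20$.

The vector $\beta_k$ is the projection of the first coordinate vector onto the leading $k$ directions. Its first entry is at most $n/\lambda_k=1/4$, so $R_k\ge3/4-o(1)$. But if $\xi_i=1$, the sample without $i$ has rank $k$ and its refit predicts $y_i$ exactly. Hence $\mathrm{CV}_k\le1/2+o_P(1)$.

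So the weight $\min(1,ng_k)$ in Theorem 4.2(a) cannot be replaced by $ng_k$. By Theorem 4.2(b), refitting with the same *cutoff* is accurate in this example.

**Example 4 (the leverage term is needed).** Let $y_i=1$ and $x_i=(1,Mz_i)$ with $z_i\sim N(0,I_{n-1})$. For $\tau<\lambda_n$ the full fit is the first coordinate vector, so $R(\tau)=0$.

Each refit is the projection of that vector onto the span of $n-1$ rows. Its first entry tends to zero as $M\to\infty$. The rest of its prediction is conditionally symmetric about zero.

Choose $M$ so that the first entry is at most $1/2$ with probability at least $0.99$. Then choose $t$ with $P(\lambda_n>2t)\ge0.99$. It follows that $E|\mathrm{CV}(\tau)-R(\tau)|\ge1/5$ for all $\tau\in[t,2t]$. Theorem 4.1 is therefore false without $b(\tau)$.

## 6. Conclusion

Up to an observable leverage term, the jackknife estimates the risk of PC regression for every predictor distribution, outside a set of cutoffs of logarithmic length about $1/n$ per doubling. This yields simultaneous error bounds along the regression path. It also turns any distribution on the number of components into calibrated prediction intervals, under the conditions of Corollary 4.3.

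The losses treated here are bounded, and the constants and logarithmic factors have not been optimized. Theorem 4.2(a) says little about ranks whose gaps are far below $1/n$. We do not know whether the ordinary jackknife is always accurate at most such ranks when the leverage term is small.

## Appendix A: Proof of Theorem 4.1

Rescaling $y$, we assume $\vartheta=1$. It is enough to treat one interval $[t,2t)$ and then sum over $t=t_0,2t_0,\dots,t_1/2$. Rescaling $x$, we take $t=1$. The letter $C$ denotes absolute constants.

Fix a fold $A$ of size $s$. Define

$$w(x)=\mathbb 1\{x^T(S_{A^c}+I)^{-1}x\le Q\},\qquad w_i=w(x_i),\qquad \Sigma=E(w_0x_0x_0^T\mid A^c).$$

Conditioning on an index set means conditioning on its observations. The matrix $\Sigma$ is finite because $w$ has bounded support.

Call $B$ *admissible* if $A^c\subset B\subset\{1,\dots,n\}$ and $|B|\ge n-2$. For such $B$,

$$x^T(S_B+I)^{-1}x\le Q\quad\text{whenever } w(x)=1. \tag{2}$$

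### A.1. A bound on the covariance of new observations

We use the following matrix Bernstein inequality (Minsker, 2017; Tropp, 2015, Theorem 7.7.1). Let $Y_i$ be independent, centered, symmetric matrices with $\lambda_{\max}(Y_i)\le\ell$ and $\sum EY_i^2\preceq V$. Put $v=\|V\|$. Then for $u\ge\sqrt v+\ell/3$,

$$P\Big\{\lambda_{\max}\Big(\sum Y_i\Big)\ge u\Big\}\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{u^2/2}{v+\ell u/3}\Big).$$

Measuring leverage against a subsample, as we do next, is a device from randomized linear algebra (Cohen *et al.*, 2015).

**Lemma A.1.** *For admissible $B$, the event $\mathcal E_B=\{\Sigma\preceq(\Lambda/n)(S_B+I)\}$ has probability at least $1-n^{-2}$.*

*Proof.* Condition on $A^c$. Let $s'=|A\cap B|$, so that $s'\ge n/J-3\ge n/(2J)$. Put $\kappa=100\log n$ and

$$\phi_i=w_i\,Q^{-1/2}(S_{A^c}+I)^{-1/2}x_i,\qquad \Gamma=s'E\phi_0\phi_0^T,\qquad \zeta_i=(\Gamma+\kappa I)^{-1/2}\phi_i .$$

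Then $\|\phi_i\|\le1$ and $\|\zeta_i\|^2\le1/\kappa$.

For $i\in A\cap B$ let $Y_i=E\zeta_0\zeta_0^T-\zeta_i\zeta_i^T$. We have $\lambda_{\max}(Y_i)\le1/\kappa$ and

$$\sum EY_i^2\preceq\kappa^{-1}\Gamma(\Gamma+\kappa I)^{-1}.$$

Let $V$ be the right side plus $\kappa^{-1}ee^T$, for a unit vector $e$. Then $1/\kappa\le v\le2/\kappa$ and $\operatorname{tr}V/v\le s'/\kappa+1\le n$.

Take $u=1/2$. Outside an event of probability at most $4ne^{-3\kappa/52}\le n^{-2}$,

$$\Gamma-\sum\phi_i\phi_i^T\preceq\tfrac12(\Gamma+\kappa I).$$

Undoing the normalization gives

$$s'\Sigma\preceq2S_{A\cap B}+\kappa Q(S_{A^c}+I)\preceq\kappa Q(S_B+I).\qquad\square$$

### A.2. Stability on average over the cutoff

The next lemma is the main step. The contour formula in its proof is classical, and Frostig *et al.* (2016) use a related reduction of PC regression to ridge regression. Averaging over a spectral parameter to avoid small denominators goes back at least to Wegner (1981).

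**Lemma A.2.** *Let $B$ be admissible and $j\in A\setminus B$. Then*

$$\int_1^2E\Big[w_0w_j\min\big\{1,\,|x_0^T(\beta_{B\cup j}(\tau)-\beta_B(\tau))|^2\big\}\Big]d\tau\le C(1+m_2)\frac{\Lambda^2\log^2n}{n}.$$

*Proof.* **Step 1: a contour formula.** Write $z=\tau e^{i\theta}$ with $1\le\tau\le2$ and $0<\theta\le\pi$. For any index set $F$, put

$$\gamma_F(z)=(S_F-zI)^{-1}X_F^Ty_F .$$

For $\mu>0$ with $\mu\ne\tau$, a geometric series gives

$$\frac1\pi\int_0^\pi\operatorname{Re}\frac{\mu}{\mu-z}\,d\theta=\mathbb 1(\mu>\tau).$$

Hence, unless $\tau$ is an eigenvalue of $S_F$,

$$\beta_F(\tau)=\frac1\pi\int_0^\pi\operatorname{Re}\gamma_F(\tau e^{i\theta})\,d\theta. \tag{3}$$

The excluded values of $\tau$ do not affect any integral.

**Step 2: two integrated bounds.** For $\mu\ge0$,

$$|\mu-z|^2=(\mu-\tau)^2\cos^2\tfrac\theta2+(\mu+\tau)^2\sin^2\tfrac\theta2\ge\max\{(\mu-\tau)^2,\ \theta^2(\mu+1)^2/\pi^2\}.$$

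Treating $\mu\le4$ and $\mu>4$ separately, we obtain

$$\int_1^2\frac{(\mu+1)^2}{|\mu-z|^2}\,d\tau\le\frac C\theta .$$

Let $(\mu_a,\tilde u_a)$ be a complete eigensystem of $X_FX_F^T$. Then

$$\gamma_F^*(S_F+I)\gamma_F=\sum_a\frac{\mu_a(\mu_a+1)(\tilde u_a^Ty_F)^2}{|\mu_a-z|^2},\qquad \|y_F-X_F\gamma_F\|^2=\sum_a\frac{|z|^2(\tilde u_a^Ty_F)^2}{|\mu_a-z|^2}.$$

It follows that

$$\int_1^2\Big\{\gamma_F^*(S_F+I)\gamma_F+\|y_F-X_F\gamma_F\|^2\Big\}d\tau\le\frac{C\|y_F\|^2}{\theta}. \tag{4}$$

**Step 3: adding one observation.** Put $G=(S_B-zI)^{-1}$ and $c=1+x_j^TGx_j$. Define the out-of-sample and in-sample residuals

$$e_{\rm out}=y_j-x_j^T\gamma_B,\qquad e_{\rm in}=y_j-x_j^T\gamma_{B\cup j}.$$

The Sherman–Morrison formula gives

$$e_{\rm out}=c\,e_{\rm in},\qquad \Pi(z):=x_0^T(\gamma_{B\cup j}-\gamma_B)=(x_0^TGx_j)\,e_{\rm in}.$$

On $\mathcal E_B$, averaging over $x_0$ yields

$$E\big(w_0|\Pi(z)|^2\mid\mathcal D\big)\le\frac\Lambda n\,|e_{\rm in}|^2\;x_j^TG^*(S_B+I)Gx_j. \tag{5}$$

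We claim that if $w_j=1$, then

$$x_j^TG^*(S_B+I)Gx_j\le C(|c|/\theta+Q). \tag{6}$$

If $\theta>\pi/2$, then $|\mu-z|^2\ge(\mu+1)^2/2$, and (6) follows from (2).

If $\theta\le\pi/2$, separate $\mu\le4$ from $\mu>4$ to get

$$\frac{\mu+1}{|\mu-z|^2}\le\frac5{|\mu-z|^2}+\frac C{\mu+1}.$$

Now (6) follows from (2) and the identity $\operatorname{Im}c=\tau\sin\theta\,\|Gx_j\|^2$.

Since $|c|\,|e_{\rm in}|^2=|e_{\rm in}|\,|e_{\rm out}|$, inequalities (5) and (6) give

$$E\big(\mathbb 1_{\mathcal E_B}w_0w_j|\Pi|^2\big)\le\frac{C\Lambda}n\,E\Big[\mathbb 1_{\mathcal E_B}w_j\Big(\frac{|e_{\rm in}|\,|e_{\rm out}|}\theta+Q|e_{\rm in}|^2\Big)\Big]. \tag{7}$$

The two residuals are bounded in different ways. For $e_{\rm in}$, drop the indicators and use exchangeability of the observations in $B\cup j$. By (4),

$$\int_1^2E|e_{\rm in}|^2d\tau\le Cm_2/\theta .$$

For $e_{\rm out}$, note that $x_j$ is independent of the observations in $B$. The definition of $\mathcal E_B$ and (4) give

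$$\int_1^2E\big(\mathbb 1_{\mathcal E_B}w_j|e_{\rm out}|^2\big)d\tau\le2m_2+\frac{2\Lambda}n\int_1^2E\,\gamma_B^*(S_B+I)\gamma_B\,d\tau\le\frac{C\Lambda m_2}\theta .$$

Integrate (7) over $\tau$, apply the Cauchy–Schwarz inequality, and use $1\le Q\le\Lambda$. We obtain

$$\int_1^2E\big(\mathbb 1_{\mathcal E_B}w_0w_j|\Pi(\tau e^{i\theta})|^2\big)d\tau\le\frac{Cm_2\Lambda^2}{n\theta^2}. \tag{8}$$

**Step 4: integrating over the angle.** Let $\theta_0=n^{-4}$. Put $T_1=\int_{\theta_0}^\pi|\Pi|\,d\theta$ and $T_2=\int_0^{\theta_0}|\Pi|\,d\theta$. By (3), the minimum in the lemma is at most

$$\mathbb 1_{\mathcal E_B^c}+2\,\mathbb 1_{\mathcal E_B}T_1^2+2T_2 .$$

By Lemma A.1, the first term contributes at most $n^{-2}$. By Minkowski's inequality and (8), the second contributes at most $Cm_2\Lambda^2(\log n)^2/n$.

For the third, let $F$ be $B$ or $B\cup j$. By (2),

$$w_0|x_0^T\gamma_F|\le\{Q\,\gamma_F^*(S_F+I)\gamma_F\}^{1/2}.$$

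By (4), this term therefore contributes at most

$$C\sqrt{Qnm_2}\int_0^{\theta_0}\theta^{-1/2}d\theta\le C\sqrt{Qm_2}\;n^{-3/2}.$$

Adding the three contributions proves the lemma. $\square$

### A.3. From stability to the jackknife

This step adapts the usual second-moment argument (Rogers and Wagner, 1978; Kale *et al.*, 2011; Bayle *et al.*, 2020). The adaptation ensures that only pairs of low-leverage observations appear.

Fix $\tau$. Put $a=E(w_0\mid A^c)$ and $\hat a=s^{-1}\sum_{i\in A}w_i$, so that $E(\hat a-a)^2\le1/(4s)$. For admissible $B$ define

$$\psi_i^B=\psi(y_i,x_i^T\beta_B(\tau)),\qquad M_B=a^{-1}E(w_0\psi_0^B\mid B),\qquad \xi_i^B=w_i(\psi_i^B-M_B),$$

with $M_B=0$ if $a=0$. For $i\in A\setminus B$, the variable $\xi_i^B$ has mean zero given all observations other than $i$.

Let $\delta(\tau)$ be the largest value, over admissible $B$ and $j\in A\setminus B$, of

$$E\,w_0w_j(\psi_0^{B\cup j}-\psi_0^B)^2 .$$

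By symmetry this expectation depends only on $|B|$, which is $n-1$ or $n-2$. So Lemma A.2 bounds $\int_1^2\delta(\tau)\,d\tau$.

Let $\mathrm{CV}_A=s^{-1}\sum_{i\in A}\psi_i^{-i}$, and write $M$ and $\psi_0$ for the full-sample quantities. Then

$$\mathrm{CV}_A-R=D_1+D_2+(\hat a-a)M+D_3,$$

where

$$D_1=\frac1s\sum_{i\in A}\xi_i^{-i},\qquad D_2=\frac1s\sum_{i\in A}w_i(M_{-i}-M),$$

$$D_3=\frac1s\sum_{i\in A}(1-w_i)\psi_i^{-i}-E\{(1-w_0)\psi_0\mid\mathcal D\}.$$

*The term $D_1$.* Let $i\ne j$ be in $A$, and write $-ij$ when both are left out. The variable $\xi_i^{-ij}$ does not involve observation $j$, and $\xi_j^{-ij}$ does not involve observation $i$. The mean-zero property therefore gives

$$E\,\xi_i^{-i}\xi_j^{-j}=E(\xi_i^{-i}-\xi_i^{-ij})(\xi_j^{-j}-\xi_j^{-ij}).$$

The product on the right contains the factor $w_iw_j$. By the Cauchy–Schwarz inequality and symmetry, its expectation is at most $E\,w_j(\xi_i^{-i}-\xi_i^{-ij})^2$.

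Condition on the other observations and on $w_i=1$. Then $\xi_i^{-i}-\xi_i^{-ij}$ is the centered version of $\psi_i^{-i}-\psi_i^{-ij}$. Centering reduces the second moment, so the last expectation is at most $\delta(\tau)$. Hence $ED_1^2\le1/s+\delta(\tau)$.

*The term $D_2$.* If $\hat a>2a$, then $|D_2|\le\hat a\le2|\hat a-a|$. Otherwise, the Cauchy–Schwarz and Jensen inequalities give

$$D_2^2\le\frac{2a}s\sum_{i\in A}w_i(M_{-i}-M)^2\le\frac2s\sum_{i\in A}w_i\,E\{w_0(\psi_0^{-i}-\psi_0)^2\mid\mathcal D\}.$$

Thus $ED_2^2\le1/s+2\delta(\tau)$.

*The term $D_3$.* It is the difference of a number in $[0,1-\hat a]$ and a number in $[0,1-a]$. So $|D_3|\le1-\hat a+|\hat a-a|$.

Combining these bounds,

$$E\big(|\mathrm{CV}_A-R|-(1-\hat a)\big)_+^2\le C\{1/s+\delta(\tau)\}.$$

Average over the folds with weights $s/n$. The average of $\mathrm{CV}_A$ is $\mathrm{CV}(\tau)$. The average of $1-\hat a$ is $b(2)$, which is at most $b(\tau)$. Jensen's inequality, integration over $\tau\in[1,2)$ and Lemma A.2 now give

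$$E\int_1^2\big(|\mathrm{CV}(\tau)-R(\tau)|-b(\tau)\big)_+^2\frac{d\tau}\tau\le\frac{CJ}n+C(1+m_2)\frac{\Lambda^2\log^2n}n .$$

Summing over the $L$ intervals proves the theorem. $\square$

## Appendix B: Proofs of the remaining results

Write $D(\tau)=(|\mathrm{CV}(\tau)-R(\tau)|-b(\tau))_+$. For $\tau\in[t_0,t_1)$, let $t=t(\tau)$ be the point of the grid $\{2^lt_0\}$ with $t\le\tau<2t$.

The objects $w$, $a$, $\hat a$ and $\mathcal E_B$ of Appendix A are now taken at scale $t$, that is, with $tI$ in place of $I$. Each $w_i$, $1\le i\le n$, refers to the fold containing $i$. In particular

$$n^{-1}\sum_i(1-w_i)=b(2t)\le b(\tau).$$

In the proof of Theorem 4.2 we again take $\vartheta=1$. The constant in $\Delta$ is enlarged as needed.

We use one consequence of Lemma A.1 twice. Let $(\mu_l,\tilde u_l,\tilde v_l)$ be the squared singular values and singular vectors of $X_B$. Let $\eta$ be the sum of $\mu_l^{-1/2}(\tilde u_l^Ty_B)\tilde v_l$ over some set of indices with $\mu_l\ge t/2$. On $\mathcal E_B$,

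$$\eta^T\Sigma\eta\le\frac\Lambda n\sum_l\frac{\mu_l+t}{\mu_l}(\tilde u_l^Ty_B)^2\le\frac{3\Lambda}n\sum_l(\tilde u_l^Ty_B)^2, \tag{9}$$

where the sums run over the same set.

**Proof of Theorem 4.2(a).** For $k$ in range, let

$$\mathcal I_k=\big[\lambda_{k+1},\ \lambda_{k+1}e^{\min(g_k,1/n)}\big).$$

These intervals are disjoint subsets of $[t_0,t_1)$, and $R(\tau)=R_k$ on $\mathcal I_k$.

Let $\mu_l^{(i)}$ be the eigenvalues of $S_{-i}$. By interlacing, $\lambda_{l+1}\le\mu_l^{(i)}\le\lambda_l$. So for $\tau\in\mathcal I_k$, the refit $\beta_{-i}(\tau)$ is either $\beta_{-i,k-1}$ or $\beta_{-i,k}$, where $\beta_{-i,0}=0$. Also $\mu_k^{(i)}\ge\lambda_{k+1}\ge t/2$. Hence

$$|\mathrm{CV}_k-\mathrm{CV}(\tau)|\le b(\tau)+K_k(t),$$

where

$$K_k(t)=\frac1n\sum_iw_i\,\mathbb 1(\mu_k^{(i)}\ge t/2)\min\{1,|x_i^T(\beta_{-i,k}-\beta_{-i,k-1})|\}.$$

Apply Jensen's inequality to the average over $i$. Then condition on the sample without $i$, and apply (9) to each component separately. This gives

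$$E\sum_{k\le n}K_k(t)^2\le3\Lambda m_2+n\cdot n^{-2}.$$

For $\tau\in\mathcal I_k$ we have

$$\big(|\mathrm{CV}_k-R_k|-2b(\lambda_{k+1})\big)_+\le D(\tau)+K_k(t(\tau)).$$

Square this, integrate against $n\,d\tau/\tau$ over $\mathcal I_k$, and sum over $k$. The sum in the theorem is then at most

$$2n\int_{t_0}^{t_1}D(\tau)^2\frac{d\tau}\tau+2\sum_t\sum_kK_k(t)^2 .$$

Take expectations and use Theorem 4.1. $\square$

**Proof of Theorem 4.2(b).** Let $\lambda_{k+1}\le\tau<e^h\lambda_{k+1}$. The vector $\beta_k-\beta(\tau)$ consists of components counted in $\nu_k(h)$, and their eigenvalues are at least $t/2$.

For each fold, let $\mathcal E$ be the event of Lemma A.1 for the full sample. By (9),

$$|R(\tau)-R_k|\le1-a+\mathbb 1_{\mathcal E^c}+\sqrt{3\Lambda\nu_k(h)} .$$

Let $V(t)$ be the average of $|\hat a-a|+\mathbb 1_{\mathcal E^c}$ over the folds, with weights $s/n$. Then $EV(t)^2\le CJ/n$. Averaging the last display over the folds gives

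$$|\mathrm{CV}(\tau)-R_k|\le2b(\lambda_{k+1})+\sqrt{3\Lambda\nu_k(h)}+D(\tau)+V(t(\tau)).$$

Set

$$Z^2=\int_{t_0}^{t_1}\{D(\tau)+V(t(\tau))\}^2\,\frac{d\tau}\tau ,$$

so that $EZ^2\le\Delta$. Average the previous inequality over the window defining $\overline{\mathrm{CV}}_k(h)$, and apply the Cauchy–Schwarz inequality. $\square$

**Proof of Corollary 4.3.** For $l=0,\dots,\lceil U/\vartheta\rceil$, let $\psi_l(y,f)$ equal $1$ when $|y-f|\le l\vartheta$ and $0$ when $|y-f|\ge(l+1)\vartheta$. In between, let it be linear in $|y-f|$. Let $D_l(\tau)$ be $D(\tau)$ for this loss, and put

$$W=\mathbb 1\{t_0\le\tilde\tau\le t_1\}\max_lD_l(\tilde\tau).$$

Given $\mathcal D$, the density of $\log\tilde\tau$ is at most $1/h$. Applying Theorem 4.1 to each $\psi_l$ and summing gives the bound on $EW^2$.

Take $l=\lceil\tilde\rho/\vartheta\rceil$ and write $e=|y-f|$. Then

$$\mathbb 1(e\le\tilde\rho)\le\psi_l\le\mathbb 1(e\le\tilde\rho+2\vartheta).$$

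At least a fraction $1-\alpha$ of the jackknife residuals are at most $\tilde\rho$. This proves the first inequality.

If $l\ge2$, then

$$\mathbb 1(e\le\tilde\rho-2\vartheta)\le\psi_{l-2}\le\mathbb 1(e<\tilde\rho).$$

At most a fraction $1-\alpha$ of the residuals are strictly below $\tilde\rho$. This proves the second inequality. If $l<2$, the event in that inequality is empty.

Finally, under the density bound, changing the half-width by $2\vartheta$ changes the coverage by at most $4D\vartheta$. $\square$

**Proof of Proposition 4.4.** Put $t=\tau/2$. For $i\in F$, let $q_i^F=x_i^T(S_{F\setminus i}+tI)^{-1}x_i$, and let $H_i^F$ be the hat value of $i$ in the fit on $F$ with cutoff $\tau$. The Schur complement formula gives

$$\frac1{1+q_i^F}=\big[t(X_FX_F^T+tI)^{-1}\big]_{ii}\ge\frac{1-H_i^F}3. \tag{10}$$

The inequality holds because $t/(\mu+t)\ge1/3$ for $\mu\le\tau$.

Now take $F=A(i)^c\cup\{i\}$. Then $|F|\ge n/2$ and $n-|F|\le n/J$. Observation $i$ is counted in (1) exactly when $q_i^F>Q$.

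(a) If $q_i^F>5$, then $H_i^F>1/2$ by (10). Exchangeability and interlacing give $EH_i^F\le EN(\tau)/|F|$. Markov's inequality proves the claim.

(b) Let $q_i$ denote $q_i^F$ for the full sample, so that $q_i\le q_i^F$. The quantity $d_F=\operatorname{tr}S_F(S_F+tI)^{-1}$ increases with $F$ and is at most $|F|$. By the equality in (10) and exchangeability,

$$E\Big(\frac1{1+q_i}-\frac1{1+q_i^F}\Big)=\frac{Ed_F}{|F|}-\frac{Ed_{\{1,\dots,n\}}}n\le\frac{n-|F|}n\le\frac1J .$$

Suppose $H_i(\tau)\le1-6/(Q+1)$ and $q_i^F>Q$. By (10), the nonnegative difference inside this expectation then exceeds $1/(Q+1)$. By Markov's inequality, this has probability at most $(Q+1)/J$. $\square$
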